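# Distributed Subgradient Projection over Directed Graphs with Private Constraints: A Convergence Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Directed-Distributed Projected Subgradient (D-DPS) method of Xi and Khan corrects the imbalance of a directed network with a surplus variable, fed back through a small gain, and projects every estimate onto one common convex set. We determine when the method tolerates *private* sets, one per agent. Outside a borderline case, the answer is the sign of one quadratic form built from the weights and the gain. If the form is positive, D-DPS with sufficiently lazy averaging weights converges for all private convex sets, with rate $O(\ln k/\sqrt k)$. If it takes a negative value, D-DPS diverges exponentially on suitable strips in the plane, however lazy the weights and however small the step-sizes. In particular, the gain can be too small. On undirected graphs we find the exact minimum gain, which is positive on a path with 20 agents. On directed graphs with equal-neighbor weights, one fixed 26-node subgraph rules out every gain. Under-relaxing the projection restores convergence on every strongly-connected graph.

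## I. Introduction

We consider a network of agents that minimize a sum of convex functions over an intersection of convex sets, where each agent knows one function and one set. Examples include linear systems whose equations are spread over a network, and localization from sensing regions. For directed networks and a common set, Xi and Khan proposed D-DPS [1], and Xin, Xi, and Khan gave a second analysis [2]. The projection in D-DPS is local, so the algorithm runs without modification when the sets differ. We ask whether it still converges. The related work divides according to whether the constraints are shared.

**Common Constraints:** D-DPS builds on the surplus consensus of Cai and Ishii [3], which computes averages on any strongly-connected graph when a gain $\epsilon$ is small enough. The conditions on $\epsilon$ in [1]–[3], and the sharper one for balanced graphs in [4], are all upper bounds. For smooth, strongly-convex objectives and a common set, Projected Push-Pull [5] converges geometrically with the help of a lazy update.

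**Private Constraints:** Projected subgradient methods with doubly-stochastic weights are analyzed in [6], [7]. On unbalanced graphs, Mai and Abed [8] rescale subgradients by an estimate of the Perron vector. Their method uses agent identifiers, an $n$-dimensional auxiliary state, and a regularity condition on the sets. Other methods use an epigraph reformulation [9], or gradient tracking for smooth objectives [10], [11]. Directed links are also known to destroy the convergence of saddle-point flows [12] and of a matrix-weighted consensus scheme [13]. We know of no convergence or divergence result for D-DPS with private sets.

Our main result, Theorem 3, is a test that is both necessary and sufficient. Let $A$ and $B$ be the row- and column-stochastic weights, and define
$$\sigma_\epsilon(\mathbf w)=\mathbf u^\top(I-A)(\mathbf u+\epsilon\mathbf w),\qquad \mathbf u=(I-B)^\top\mathbf w. \tag{1}$$
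Suppose the surplus recursion is stable by itself. If $\sigma_\epsilon$ is positive on non-constant vectors, D-DPS solves every instance once $A$ is made lazy enough. If $\sigma_\epsilon$ takes a negative value, D-DPS diverges on some planar instance for every lazy version of $A$. Section V evaluates the test on several families of networks, and Section VI gives a remedy for networks that fail it.

The sufficiency proof is a dissipation argument of the kind used in absolute stability theory, cf. [14], followed by the quasi-Fejér argument of [2], [6]. It does not use the estimates of [1], [2]. The necessity proof turns a negative direction of $\sigma_\epsilon$ into a family of nearly parallel lines along which the iterates escape.

**Notation:** The vector of ones is $\mathbf 1$, and $J=I-\mathbf 1\mathbf 1^\top/n$. A bold letter without an agent index, such as $\mathbf x^k$, is the $n\times p$ array whose rows are the agents' vectors $\mathbf x_i^k$. Vectors and arrays carry the Euclidean inner product and norm, and matrices acting on them carry the spectral norm. We write $\rho(\cdot)$ for the spectral radius and $\mathcal P_{\mathcal X}$ for the projection onto $\mathcal X$.

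## II. Problem Formulation and Algorithm

Let $n\ge2$ agents communicate over a directed graph $\mathcal G$. The in- and out-neighborhoods $\mathcal N_i^{\rm in}$ and $\mathcal N_i^{\rm out}$ both contain $i$. Agent $i$ holds a function $f_i$ and a closed convex set $\mathcal X_i\subseteq\mathbb R^p$. The problem is
$$\text{P1}:\quad\text{minimize } f(\mathbf x)=\sum_{i=1}^nf_i(\mathbf x),\qquad\text{subject to }\mathbf x\in\bigcap_{i=1}^n\mathcal X_i .$$
Its optimal value is $f^*$ and its solution set is $\mathcal X^*$.

**Assumption 1.** $\mathcal G$ is strongly-connected.

**Assumption 2.** Each $f_i:\mathbb R^p\to\mathbb R$ is convex, with subgradients of norm at most $G$.

**Assumption 3.** There are $\mathbf x^\circ\in\mathcal X^*$ and multipliers $\boldsymbol\lambda_i$ with $\sum_i\boldsymbol\lambda_i=\mathbf 0$ such that $\mathbf x^\circ$ minimizes $f_i-\langle\boldsymbol\lambda_i,\cdot\rangle$ over $\mathcal X_i$ for each $i$.

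Assumption 3 holds for every feasible problem with $f_i=0$. By the subdifferential sum rule [15, Thm. 23.8], it also holds if P1 has a solution and either the sets are polyhedral or their relative interiors meet. It implies that
$$\Phi(\mathbf s):=\sum_i\big(f_i(\mathbf s_i)-\langle\boldsymbol\lambda_i,\mathbf s_i\rangle\big)-f^*\ge0\qquad\text{whenever all }\mathbf s_i\in\mathcal X_i. \tag{2}$$

### A. Algorithm: D-DPS with Private Sets

Let $A=\{a_{ij}\}$ be row-stochastic and $B=\{b_{ij}\}$ be column-stochastic, with $(i,j)$ entries positive exactly when $j\in\mathcal N_i^{\rm in}$. Given a gain $\epsilon>0$ and step-sizes $\alpha_k\ge0$, agent $i$ updates its estimate $\mathbf x_i^k$ and its surplus $\mathbf y_i^k$ by
$$\mathbf x_i^{k+1}=\mathcal P_{\mathcal X_i}\Big[\sum_ja_{ij}\mathbf x_j^k+\epsilon\mathbf y_i^k-\alpha_k\nabla\mathbf f_i^k\Big], \tag{3a}$$
$$\mathbf y_i^{k+1}=\mathbf x_i^k-\sum_ja_{ij}\mathbf x_j^k+\sum_jb_{ij}\mathbf y_j^k-\epsilon\mathbf y_i^k, \tag{3b}$$
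where $\nabla\mathbf f_i^k\in\partial f_i(\mathbf x_i^k)$. When all $\mathcal X_i$ coincide, this is the algorithm of [1], [2]. Its linear part is
$$M=\begin{bmatrix}A&\epsilon I\\ I-A&B-\epsilon I\end{bmatrix}.$$

We say that D-DPS *solves P1* if all estimates converge to one point of $\mathcal X^*$. This is required for every $p$, every instance satisfying Assumptions 2 and 3, every initial state, and all step-sizes with
$$\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty. \tag{4}$$
The *lazy versions* of $A$ are $A_\theta=(1-\theta)I+\theta A$ for $0<\theta\le1$. They are valid weights on the same graph.

### B. Preliminaries

Put $L_A=I-A$, $L_B=I-B$, and $C=B-\epsilon I$. Since $\rho(B)=1$, the matrix $I-C=L_B+\epsilon I$ is invertible. Define
$$R=\epsilon(L_B+\epsilon I)^{-1},\qquad Q=(I-R)L_A=(L_B+\epsilon I)^{-1}L_BL_A.$$
If $\mathbf y$ is the equilibrium of (3b) for a fixed $\mathbf x$, then $A\mathbf x+\epsilon\mathbf y=\mathbf x-Q\mathbf x$. Thus $Q$ is the effective Laplacian that the surplus produces. Its rows and columns sum to zero, but its off-diagonal entries can have either sign, so its quadratic form can be indefinite. Define the *margin*
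$$\mu=\min_{\boldsymbol\xi\perp\mathbf 1,\ \boldsymbol\xi\ne\mathbf 0}\frac{\boldsymbol\xi^\top Q\boldsymbol\xi}{\|L_A\boldsymbol\xi\|^2}. \tag{5}$$
The gain *passes* if $\mu>0$ and *fails* if $\mu<0$.

**Lemma 1.** *Let Assumption 1 hold.*

*(a) $Q\mathbf 1=\mathbf 0$, $\mathbf 1^\top Q=\mathbf 0^\top$, and $Q$ maps $\mathbf 1^\perp$ bijectively onto itself.*

*(b) The gain passes if and only if $\sigma_\epsilon(\mathbf w)>0$ for all non-constant $\mathbf w$. It fails if and only if $\sigma_\epsilon(\mathbf w)<0$ for some $\mathbf w$.*

*(c) Replacing $A$ by $A_\theta$ replaces $\mu$ by $\mu/\theta$.*

*Proof.* (a) The two identities follow from $L_A\mathbf 1=\mathbf 0$ and $\mathbf 1^\top R=\mathbf 1^\top$. By the Perron–Frobenius theorem, $\ker L_A$ is spanned by $\mathbf 1$, while $\ker L_A^\top$ and $\ker L_B$ are spanned by positive vectors $\boldsymbol\pi$ and $\mathbf v$. If $Q\boldsymbol\xi=\mathbf 0$, then $L_A\boldsymbol\xi$ is a multiple of $\mathbf v$ and is orthogonal to $\boldsymbol\pi$. Hence $L_A\boldsymbol\xi=\mathbf 0$, and $\boldsymbol\xi$ is constant.

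(b) The substitution $\boldsymbol\xi=(L_B^\top+\epsilon I)\mathbf w$ is invertible, preserves constant vectors, and gives $\boldsymbol\xi^\top Q\boldsymbol\xi=\sigma_\epsilon(\mathbf w)$.

(c) Both $Q$ and $L_A$ are multiplied by $\theta$. ∎

The convergence results assume $\rho(C)<1$. This is needed for the surplus to vanish, since $\mathcal X_i=\{\mathbf 0\}$ and $\mathbf x^0=\mathbf 0$ give $\mathbf y^{k+1}=C\mathbf y^k$. It holds whenever $\epsilon<2\min_ib_{ii}$, because all absolute column sums of $C$ are then below one. When $\rho(C)<1$, set
$$\Gamma=\sum_{k\ge0}\|C^k\|,\qquad\mu_0=\tfrac12\big(1+\epsilon\Gamma+\epsilon\Gamma^2\big)^2. \tag{6}$$
The constant $\mu_0$ does not depend on $A$. Also $\|R\|\le\epsilon\Gamma$, since $R=\epsilon\sum_kC^k$.

## III. Convergence Analysis

Throughout this section, Assumptions 1–3 hold, $\rho(C)<1$, and $\mu>\mu_0$. After discarding the first iteration if necessary, we have $\mathbf x_i^0\in\mathcal X_i$. The letter $c$ denotes constants that may change from line to line. They may depend on the instance, the weights, the gain, the initial state, and a chosen solution, but not on time or on the step-sizes.

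Write $\mathbf s^k$ for the output of the projection at iteration $k$. Here $\mathbf s^k=\mathbf x^{k+1}$; the separate symbol lets us reuse the argument in Section VI. As in [2], define the perturbation and the accumulation state,
$$\mathbf g^k=\mathbf x^{k+1}-A\mathbf x^k-\epsilon\mathbf y^k,\qquad\overline{\mathbf z}^k=\frac1n\sum_i(\mathbf x_i^k+\mathbf y_i^k)\in\mathbb R^p.$$
The columns of $M$ sum to one, so
$$\overline{\mathbf z}^{k+1}=\overline{\mathbf z}^k+\frac1n\sum_i\mathbf g_i^k. \tag{7}$$
For $\mathbf x^*\in\mathcal X^*$, the variational inequality of the projection gives
$$\big\langle\mathbf g_i^k+\alpha_k\nabla\mathbf f_i^k,\ \mathbf s_i^k-\mathbf x^*\big\rangle\le0. \tag{8}$$
We first bound the error
$$e_k=\|J\mathbf x^k\|+\|\mathbf y^k\|+\|\mathbf g^k\|+\|\mathbf s^k-\mathbf x^k\|$$
in terms of $S_T=\big(1+\sum_{k=0}^T\alpha_k^2\big)^{1/2}$, and then deduce consensus and optimality.

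### A. Perturbation Bounds

**Lemma 2.** *For every $\mathbf x^*\in\mathcal X^*$,*
$$\sum_i\langle\mathbf g_i^k,\mathbf s_i^k-\mathbf x^*\rangle\le-\alpha_k\Phi(\mathbf s^k)+c\,\alpha_ke_k.$$

*Proof.* The subgradient inequality and the Lipschitz continuity of $f_i$ give
$$\langle\nabla\mathbf f_i^k,\mathbf s_i^k-\mathbf x^*\rangle\ge f_i(\mathbf s_i^k)-f_i(\mathbf x^*)-2G\|\mathbf s_i^k-\mathbf x_i^k\|.$$
Since the multipliers sum to zero,
$$\sum_if_i(\mathbf s_i^k)-f^*=\Phi(\mathbf s^k)+\langle\boldsymbol\lambda,J\mathbf s^k\rangle\ge\Phi(\mathbf s^k)-\|\boldsymbol\lambda\|e_k.$$
Combine these bounds with (8). ∎

**Lemma 3.** *For all $T\ge0$, $\ \sum_{k=0}^Te_k^2\le c\,S_T^2$.*

*Proof.* Translate the instance and the estimates so that $\mathbf 0\in\mathcal X^*$. This leaves $e_k$ unchanged. Put
$$\mathbf q^k=\epsilon\mathbf y^k-L_A\mathbf x^k,\qquad\mathbf d^k=\mathbf x^{k+1}-\mathbf x^k=\mathbf q^k+\mathbf g^k.$$
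Eq. (3b) reads $\mathbf y^{k+1}-\mathbf y^k=L_A\mathbf x^k-(L_B+\epsilon I)\mathbf y^k$. Multiplying by $R$ gives
$$\mathbf q^k+R(\mathbf y^{k+1}-\mathbf y^k)=-Q\mathbf x^k. \tag{9}$$
Let $V_k=\frac12\|\mathbf x^k\|^2+\langle R\mathbf y^k,\mathbf x^k\rangle$. Expanding and then using (9),
$$\begin{aligned}V_{k+1}-V_k&=\langle\mathbf d^k,\mathbf x^{k+1}\rangle-\tfrac12\|\mathbf d^k\|^2+\langle R(\mathbf y^{k+1}-\mathbf y^k),\mathbf x^k\rangle+\langle R\mathbf y^{k+1},\mathbf d^k\rangle\\&=\langle\mathbf g^k,\mathbf x^{k+1}\rangle-\langle Q\mathbf x^k,\mathbf x^k\rangle+\langle\mathbf q^k,\mathbf d^k\rangle-\tfrac12\|\mathbf d^k\|^2+\langle R\mathbf y^{k+1},\mathbf d^k\rangle.\end{aligned}$$
Apply Lemma 2 and (2) to the first term. Apply (5) and Lemma 1(a) to the second, column by column. This yields
$$V_{k+1}-V_k\le c\,\alpha_ke_k-\mu\|L_A\mathbf x^k\|^2+\tfrac12\|\mathbf q^k\|^2+\epsilon\Gamma\|\mathbf y^{k+1}\|\|\mathbf d^k\|. \tag{10}$$

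Write $|\mathbf h|_T=\big(\sum_{k=0}^T\|\mathbf h^k\|^2\big)^{1/2}$ for any sequence, and let $E=|L_A\mathbf x|_T$. Since $\mathbf y^k=C^k\mathbf y^0+\sum_{r<k}C^{k-1-r}L_A\mathbf x^r$, Young's convolution inequality gives
$$|\mathbf y|_{T+1}\le\Gamma E+c,\qquad|\mathbf q|_T\le(1+\epsilon\Gamma)E+c.$$
The projection is non-expansive and fixes $\mathbf x_i^k$, so $\|\mathbf d^k\|\le\|\mathbf q^k\|+c\,\alpha_k$. Also $\|J\mathbf x^k\|\le c\|L_A\mathbf x^k\|$. Therefore
$$|\mathbf d|_T\le(1+\epsilon\Gamma)E+cS_T,\qquad|e|_T\le c(E+S_T). \tag{11}$$
Finally, completing the square gives
$$V_{T+1}\ge-\tfrac12\|R\mathbf y^{T+1}\|^2\ge-\tfrac12\epsilon^2\Gamma^2(\Gamma E+c)^2.$$
Sum (10) over $0\le k\le T$ and use the Cauchy–Schwarz inequality:
$$\mu E^2\le\Big[\tfrac12(1+\epsilon\Gamma)^2+\epsilon\Gamma^2(1+\epsilon\Gamma)+\tfrac12\epsilon^2\Gamma^4\Big]E^2+cS_T(E+S_T).$$
The bracket equals $\mu_0<\mu$. Hence $E\le cS_T$, and (11) completes the proof. ∎

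### B. Consensus in Estimates

**Lemma 4.** *Each of $\|\mathbf x_i^k-\overline{\mathbf z}^k\|$, $\|\mathbf s_i^k-\overline{\mathbf z}^k\|$, and $\|\mathbf y_i^k\|$ is at most $e_k$. Under (4), all three tend to zero.*

*Proof.* We have $\mathbf x_i^k-\overline{\mathbf z}^k=[J\mathbf x^k]_i-\frac1n\sum_j\mathbf y_j^k$, so the bounds follow from the triangle inequality. Under (4), Lemma 3 gives $\sum_ke_k^2<\infty$. ∎

### C. Optimality

**Lemma 5.** *For every $\mathbf x^*\in\mathcal X^*$,*
$$\frac n2\|\overline{\mathbf z}^{k+1}-\mathbf x^*\|^2\le\frac n2\|\overline{\mathbf z}^k-\mathbf x^*\|^2-\alpha_k\Phi(\mathbf s^k)+c(\alpha_k^2+e_k^2).$$

*Proof.* By (7) and Lemma 4, the increment of $\frac n2\|\overline{\mathbf z}^k-\mathbf x^*\|^2$ is
$$\sum_i\langle\mathbf g_i^k,\overline{\mathbf z}^k-\mathbf x^*\rangle+\frac1{2n}\Big\|\sum_i\mathbf g_i^k\Big\|^2\le\sum_i\langle\mathbf g_i^k,\mathbf s_i^k-\mathbf x^*\rangle+c\,e_k^2.$$
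Now apply Lemma 2. ∎

**Theorem 1.** *Let Assumption 1 hold, $\rho(C)<1$, and $\mu>\mu_0$. Then D-DPS solves P1, and the surpluses tend to zero.*

*Proof.* Under (4), the last term in Lemma 5 is summable by Lemma 3. Since $\Phi(\mathbf s^k)\ge0$, the sequence $\|\overline{\mathbf z}^k-\mathbf x^*\|$ converges for every $\mathbf x^*\in\mathcal X^*$, and $\sum_k\alpha_k\Phi(\mathbf s^k)<\infty$.

Because $\sum_k\alpha_k=\infty$, there is a subsequence along which $\Phi(\mathbf s^k)\to0$ and $\overline{\mathbf z}^k$ tends to some $\mathbf x^\infty$. Along it, $\mathbf s_i^k\to\mathbf x^\infty$ for all $i$ by Lemma 4. Thus $\mathbf x^\infty$ lies in every $\mathcal X_i$, and $f(\mathbf x^\infty)=f^*$. Taking $\mathbf x^*=\mathbf x^\infty$ shows that the whole sequence $\overline{\mathbf z}^k$ converges to $\mathbf x^\infty$. Lemma 4 gives the claims for $\mathbf x_i^k$ and $\mathbf y_i^k$. ∎

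### D. Convergence Rate

Lemmas 3 and 5 do not require (4). Let $\widehat{\mathbf s}=\sum_{k\le T}\alpha_k\mathbf s^k/\sum_{k\le T}\alpha_k$. Agent $i$ can compute $\widehat{\mathbf s}_i$, which lies in $\mathcal X_i$. The two lemmas give
$$\sum_{k\le T}\alpha_k\big(\Phi(\mathbf s^k)+\|J\mathbf s^k\|\big)\le cS_T^2.$$
Moreover, $|f(\widehat{\mathbf s}_i)-f^*|\le\Phi(\widehat{\mathbf s})+c\|J\widehat{\mathbf s}\|$ and $\operatorname{dist}(\widehat{\mathbf s}_i,\mathcal X_j)\le2\|J\widehat{\mathbf s}\|$. By convexity, for all $i,j$,
$$|f(\widehat{\mathbf s}_i)-f^*|+\operatorname{dist}(\widehat{\mathbf s}_i,\mathcal X_j)\le c\,\frac{1+\sum_{k\le T}\alpha_k^2}{\sum_{k\le T}\alpha_k}. \tag{12}$$
For $\alpha_k=(k+1)^{-1/2}$ this is $O(\ln T/\sqrt T)$, the order stated in [2] for a common set. For a known horizon and $\alpha_k=T^{-1/2}$, it is $O(1/\sqrt T)$.

## IV. Divergence Analysis

We now assume that the gain fails, with no condition on $\rho(C)$. We construct a growing trajectory on lines through the origin, and then show that the growth survives when objectives are added and the lines are thickened.

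### A. An Escaping Trajectory

For $\delta>-\epsilon$, define
$$Q(\delta)=L_A-\epsilon\big(L_B+(\epsilon+\delta)I\big)^{-1}L_A.$$
Then $Q(0)=Q$ and $Q(\delta)\mathbf 1=\mathbf 0$.

**Lemma 6.** *Let Assumption 1 hold and $\boldsymbol\xi^\top Q\boldsymbol\xi<0$. For all small $t>0$, there are*
$$\delta=-\frac tn\,\boldsymbol\xi^\top Q\boldsymbol\xi+O(t^2)>0,\qquad\widehat{\mathbf x}_i=\big(1+O(t),\ \sqrt t\,\xi_i\big)\in\mathbb R^2,$$
*and an array $\widehat{\mathbf y}$ such that $(1+\delta)^k(\widehat{\mathbf x},\widehat{\mathbf y})$ is a trajectory of (3) with $f_i=0$ and $\mathcal X_i=\mathcal L_i:=\operatorname{span}(\widehat{\mathbf x}_i)$.*

*Proof.* Eq. (3b) holds if we take $\widehat{\mathbf y}=(L_B+(\epsilon+\delta)I)^{-1}L_A\widehat{\mathbf x}$. Then $A\widehat{\mathbf x}+\epsilon\widehat{\mathbf y}=\widehat{\mathbf x}-Q(\delta)\widehat{\mathbf x}$. The $i$th row of this array projects onto $\mathcal L_i$ at $(1+\delta)\widehat{\mathbf x}_i$ exactly when
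$$\delta\|\widehat{\mathbf x}_i\|^2+\big\langle\widehat{\mathbf x}_i,[Q(\delta)\widehat{\mathbf x}]_i\big\rangle=0. \tag{13}$$
Substitute $\delta=t\eta$ and $\widehat{\mathbf x}_i=(1+t\phi_i,\sqrt t\,\xi_i)$, with unknowns $\eta\in\mathbb R$ and $\boldsymbol\phi\in\mathbf 1^\perp$. After division by $t$, (13) becomes
$$\eta\big[(1+t\phi_i)^2+t\xi_i^2\big]+(1+t\phi_i)[Q(t\eta)\boldsymbol\phi]_i+\xi_i[Q(t\eta)\boldsymbol\xi]_i=0,\qquad1\le i\le n.$$
These equations are smooth in $(t,\eta,\boldsymbol\phi)$. At $t=0$ they read
$$\eta+[Q\boldsymbol\phi]_i=-\xi_i[Q\boldsymbol\xi]_i.$$
By Lemma 1(a), the map $(\eta,\boldsymbol\phi)\mapsto\eta\mathbf 1+Q\boldsymbol\phi$ is an isomorphism from $\mathbb R\times\mathbf 1^\perp$ to $\mathbb R^n$. So there is a unique solution at $t=0$, and summing over $i$ gives $\eta=-\boldsymbol\xi^\top Q\boldsymbol\xi/n$. The implicit function theorem extends this solution smoothly to small $t$. ∎

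### B. Divergence

**Theorem 2.** *Let Assumption 1 hold and $\mu<0$.*

*(a) Fix $G$ and $\overline\alpha$. There are $\delta>0$ and strips $\mathcal X_i\subset\mathbb R^2$, whose intersection is compact with non-empty interior, such that*
$$\liminf_{k\to\infty}\ (1+\delta)^{-k}\|(\mathbf x^k,\mathbf y^k)\|>0.$$
*This holds for all objectives satisfying Assumption 2, all step-sizes in $[0,\overline\alpha]$, and all initial states of norm at most one.*

*(b) There are discs $\mathcal X_i\subset\mathbb R^2$ with a common interior point for which (3), with $f_i=0$, has a fixed point at which the agents disagree.*

*Proof.* Choose $\boldsymbol\xi$ with $\boldsymbol\xi^\top Q\boldsymbol\xi<0$ and apply Lemma 6.

(a) Let $M_t$ be the linear map on $\mathbb R^{4n}$ defined by (3) with $f_i=0$ and the lines $\mathcal L_i$. It has the eigenvalue $1+\delta$. Let $\boldsymbol\psi_t$ be a corresponding real unit left eigenvector.

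As $t\to0$, all lines tend to the first axis, and $M_t$ tends to a map $M_0$. This map acts as $M$ on the first coordinates, and as $(\mathbf x,\mathbf y)\mapsto(\mathbf 0,L_A\mathbf x+C\mathbf y)$ on the second coordinates. The second block fixes only zero. A fixed vector of the first block satisfies $\epsilon\mathbf y=L_A\mathbf x$ and $L_B\mathbf y=\mathbf 0$. Then $Q\mathbf x=\mathbf 0$, so $\mathbf x$ is constant and $\mathbf y=\mathbf 0$.

The left eigenspace of $M_0$ at $1$ is therefore one-dimensional. It is spanned by the functional that sums the first coordinates of all $\mathbf x_i$ and $\mathbf y_i$, and every limit point of $\boldsymbol\psi_t$ lies in it. Let $\mathbf z^\circ$ be the state with $\mathbf x_i=(1,0)$ and $\mathbf y_i=\mathbf 0$ for all $i$. It follows that $\langle\boldsymbol\psi_t,\mathbf z^\circ\rangle\ne0$ for all small $t>0$. Since $\boldsymbol\xi$ is non-constant, the lines are also not all equal for small $t>0$. Fix such a $t$.

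For $D>0$, let $\mathcal X_i$ be the set of points within distance one of $(D,0)+\mathcal L_i$. The intersection is compact and contains the unit disc centered at $(D,0)$. The projections onto a strip and onto its central line differ by at most one. Hence $\widetilde{\mathbf z}^k=(\mathbf x^k,\mathbf y^k)-D\mathbf z^\circ$ satisfies
$$\|\widetilde{\mathbf z}^{k+1}-M_t\widetilde{\mathbf z}^k\|\le b:=\sqrt n\,(1+\overline\alpha G).$$
For $m_k=|\langle\boldsymbol\psi_t,\widetilde{\mathbf z}^k\rangle|$ we obtain $m_{k+1}\ge(1+\delta)m_k-b$, and so
$$m_k-b/\delta\ge(1+\delta)^k(m_0-b/\delta).$$
Since $m_0\ge D|\langle\boldsymbol\psi_t,\mathbf z^\circ\rangle|-1$, a large $D$ proves the claim.

(b) Put $\boldsymbol\nu_i=-[Q\widehat{\mathbf x}]_i$. We have $L_A\widehat{\mathbf x}=O(\sqrt t)$, so $(Q(\delta)-Q)\widehat{\mathbf x}=O(\delta\sqrt t)$. By (13), for small $t$,
$$\langle\boldsymbol\nu_i,\widehat{\mathbf x}_i\rangle=\delta\big(1+O(\sqrt t)\big)>0.$$
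Let $\mathcal X_i$ be the disc with center $\widehat{\mathbf x}_i-r\boldsymbol\nu_i$ and radius $r\|\boldsymbol\nu_i\|$. For large $r$, it contains the origin in its interior. Also $\mathcal P_{\mathcal X_i}[\widehat{\mathbf x}_i+\boldsymbol\nu_i]=\widehat{\mathbf x}_i$. Thus $\big(\widehat{\mathbf x},(L_B+\epsilon I)^{-1}L_A\widehat{\mathbf x}\big)$ is a fixed point, and the $\widehat{\mathbf x}_i$ are not all equal. ∎

The instances in (a) satisfy Assumption 3, and the initial states include the zero state used in [2].

### C. The Dichotomy

**Theorem 3.** *Let Assumption 1 hold, $\rho(B-\epsilon I)<1$, and $\mu\ne0$. The following are equivalent:*

*(a) $\sigma_\epsilon(\mathbf w)>0$ for every non-constant $\mathbf w$;*

*(b) D-DPS with weights $(A_\theta,B)$ solves P1 for all sufficiently small $\theta$;*

*(c) D-DPS with weights $(A_\theta,B)$ solves P1 for some $\theta\in(0,1]$.*

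*When they hold, every $\theta\in(0,1]$ with $\theta<\mu/\mu_0$ works.*

*Proof.* Under (a), Lemma 1 gives $\mu>0$. For $\theta<\mu/\mu_0$, the margin $\mu/\theta$ exceeds $\mu_0$, so Theorem 1 gives (b). Clearly (b) implies (c).

If (a) is false, then $\mu/\theta<0$ for every $\theta$, and Theorem 2(a) gives an instance with an unbounded state. Since $\rho(C)<1$, bounded estimates would give bounded surpluses. So the estimates are unbounded, and (c) is false. ∎

Laziness cannot be dropped from the statement. For $A=B=\mathbf 1\mathbf 1^\top/n$ and $\frac12<\epsilon<1$, we have $Q=J/(1+\epsilon)$ and $\rho(C)<1$. The gain passes, yet $M$ has an eigenvalue below $-1$, namely a root of $z^2+\epsilon z-\epsilon$.

## V. Admissible Gains

The form (1) is affine in $\epsilon$, so its least eigenvalue on $\mathbf 1^\perp$ is concave in $\epsilon$. The passing gains therefore form an open interval. If this interval is non-empty, every gain outside its closure fails. We show that the interval can be bounded away from zero, and that it can be empty. Assumption 1 is in force.

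### A. A Minimum Gain

Recall the positive vector $\mathbf v$ with $B\mathbf v=\mathbf v$, and define
$$\epsilon_*=\max\{\mathbf u^\top A\mathbf u:\ \mathbf u\perp\mathbf v,\ \|\mathbf u\|=1\}-1.$$

**Proposition 1.** *(a) All small gains pass if $\epsilon_*<0$, and all small gains fail if $\epsilon_*>0$. If $A$ is doubly-stochastic, then $\epsilon_*<0$ for every $B$.*

*(b) If $B=A^\top$, the gain passes exactly when $\epsilon>\epsilon_*$, and fails exactly when $\epsilon<\epsilon_*$.*

*Proof.* The map $\mathbf w\mapsto\mathbf u=L_B^\top\mathbf w$ is a bijection from $\mathbf 1^\perp$ to $\mathbf v^\perp$, and $\sigma_0(\mathbf w)=\mathbf u^\top L_A\mathbf u$. The first claim follows by continuity in $\epsilon$. For doubly-stochastic $A$, we have $\mathbf u^\top L_A\mathbf u=\frac12\sum_{i,j}a_{ij}(u_i-u_j)^2$, and a non-zero $\mathbf u\perp\mathbf v$ is non-constant. In (b), $\mathbf u=L_A\mathbf w$, so $\sigma_\epsilon(\mathbf w)=\mathbf u^\top(L_A+\epsilon I)\mathbf u$. ∎

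Part (b) covers the usual degree-based weights on undirected graphs. For these, a passing gain can be chosen from degrees alone.

**Proposition 2.** *Let $\mathcal G$ be undirected, with degrees $d_i$ not counting self-loops. Take $a_{ii}=\frac12$, $a_{ij}=\frac1{2d_i}$ for neighbors, and $B=A^\top$.*

*(a) If $d_i/d_j\le\kappa$ for all neighbors $i,j$, then*
$$\epsilon_*\le\frac{(\sqrt\kappa-1)^2}{4\sqrt\kappa}.$$
*For every integer $\kappa\ge1$, the right side is the supremum of $\epsilon_*$ over such graphs.*

*(b) On a path with $n\ge20$ agents, $0<\epsilon_*<0.031$.*

*Proof.* (a) With $\beta=\sqrt\kappa+1/\sqrt\kappa$ and sums over edges,
$$\mathbf u^\top A\mathbf u-\tfrac12\|\mathbf u\|^2=\frac12\sum_{\{i,j\}}\Big(\frac1{d_i}+\frac1{d_j}\Big)u_iu_j\le\frac\beta4\sum_{\{i,j\}}\Big(\frac{u_i^2}{d_i}+\frac{u_j^2}{d_j}\Big)=\frac\beta4\|\mathbf u\|^2.$$
Thus $\epsilon_*\le(\beta-2)/4$, which is the stated bound.

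For sharpness, take two copies of the complete bipartite graph $K_{m,\kappa m}$, with $m\ge2$. Replace an edge $\{i,j\}$ and its copy $\{i',j'\}$ by $\{i,j'\}$ and $\{i',j\}$. Let $u_l=\sqrt{d_l}$ on one copy and $u_l=-\sqrt{d_l}$ on the other. Since $\mathbf v$ is proportional to the degree vector, $\mathbf u\perp\mathbf v$. The inequality above is an equality on all but two of the $2\kappa m^2$ edges, so the bound is approached as $m\to\infty$.

(b) The upper bound is (a) with $\kappa=2$. For the lower bound, let $u_j$ decrease linearly from $u_2=1$ to $u_{n-1}=-1$, and put $u_1=-u_n=\frac34$. By symmetry, $\mathbf u\perp\mathbf v$. Each end edge contributes $-\frac1{32}$ to $\mathbf u^\top L_A\mathbf u$, and the other edges contribute $\frac1{n-3}$ in total. The sum is negative for $n\ge20$. ∎

On such a path, decreasing the gain moves D-DPS into the divergent case of Theorem 3.

### B. Directed Graphs with No Admissible Gain

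A *fork* consists of a directed path on the nodes $-19,-18,\dots,0$, in this order, and two branches $0\to1\to2\to3$ and $0\to1'\to2'\to3'$. Apart from self-loops, exactly three other edges touch these 26 nodes. One enters node $-19$ from outside the fork, and one leaves each of $3$ and $3'$ to the outside.

**Proposition 3.** *Let $a_{ij}=1/|\mathcal N_i^{\rm in}|$ and $b_{ij}=1/|\mathcal N_j^{\rm out}|$ for $j\in\mathcal N_i^{\rm in}$. If $\mathcal G$ contains a fork, then every $\epsilon>0$ fails.*

*Proof.* Let $\mathbf w$ vanish outside the fork. Inside, use the values below, repeated on the primed branch. The last row is $u_j=\sum_ib_{ij}(w_j-w_i)$.

| $j$ | $-19,\dots,-5$ | $-4$ | $-3$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|---|---|---|---|---|
| $w_j$ | $2(j+19)$ | 30 | 30 | 28 | 24 | 18 | 12 | 6 | 2 |
| $u_j$ | $-1$ | 0 | 1 | 2 | 3 | 4 | 3 | 2 | 1 |

Since $w_{-19}=0$, the vector $\mathbf u$ also vanishes outside the fork. At each node of the fork, $L_A$ takes half the difference between the value there and the value at its predecessor. Therefore
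$$\mathbf u^\top L_A\mathbf u=\tfrac12+\tfrac12(1+2+3+4)-(3+2+1)=-\tfrac12,$$
$$\mathbf u^\top L_A\mathbf w=-14-(2+6+12)-(18+12+4)=-68.$$
Hence $\sigma_\epsilon(\mathbf w)=-\frac12-68\epsilon<0$. ∎

The rest of the network plays no role. Closing the fork through one more node gives a 27-node example in which each agent has at most two other in-neighbors and two other out-neighbors.

Moderate changes of the weights do not help either. Let $\mathcal H_m$ have two hubs $h,h'$, with $m$ relay nodes $j$ forming paths $h\to j\to h'$, and $m$ relay nodes $j'$ forming paths $h'\to j'\to h$.

**Proposition 4.** *Let $r\ge1$ and $m>6r^3$. Take any weights on $\mathcal H_m$ such that the numbers $1-a_{ii}$ are within a factor $r$ of each other, and likewise the numbers $1-b_{ii}$. Then every $\epsilon>0$ fails.*

*Proof.* Let $a=\min_i(1-a_{ii})$ and $b=\min_i(1-b_{ii})$. Put $w_h=-w_{h'}=r+\frac12$ and $w_j=-w_{j'}=\frac12-r$. Then
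$$u_h,\,-u_{h'}\in[2rb,\,2r^2b],\qquad u_j,\,-u_{j'}\in[b,\,rb].$$
In $\mathbf u^\top L_A\mathbf u$, the hub $h$ contributes at most $3r^3ab\,u_h$. Each relay $j$ contributes $(1-a_{jj})u_j(u_j-u_h)\le-ab\,u_h/2$. In $\mathbf u^\top L_A\mathbf w$, the hub $h$ contributes at most $2r^3ab$, and each relay $j$ at most $-2rab$. Both totals are negative, and the primed nodes are treated in the same way. ∎

## VI. Relaxed Projections

On a network that fails the test, the update itself has to change. Under-relaxation, a classical device for projection methods [16], is enough. Keep (3b) and replace (3a) by
$$\mathbf h^k=A\mathbf x^k+\epsilon\mathbf y^k-\alpha_k\nabla\mathbf f^k,\qquad\mathbf s_i^k=\mathcal P_{\mathcal X_i}[\mathbf h_i^k],\qquad\mathbf x^{k+1}=(1-\omega)\mathbf h^k+\omega\mathbf s^k. \tag{14}$$
The communication is unchanged, and $\mathbf s_i^k$ is a locally feasible output.

Call $M$ *convergent* if $1$ is a simple eigenvalue and all other eigenvalues have modulus below one. Under Assumption 1, this holds for all sufficiently small $\epsilon$ [3, Thm. 1 and Prop. 2]. The powers $M^k$ then converge geometrically to $M^\infty=\frac1n\begin{bmatrix}\mathbf 1\\\mathbf 0\end{bmatrix}\begin{bmatrix}\mathbf 1^\top&\mathbf 1^\top\end{bmatrix}$. Put $\Gamma_M=\sum_{k\ge0}\|M^k-M^\infty\|$.

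**Theorem 4.** *If $M$ is convergent and $0<\omega<1/(1+\Gamma_M)$, then the iteration (14), (3b) solves P1 and satisfies (12).*

*Proof.* Define $\mathbf g^k$, $\overline{\mathbf z}^k$, and $e_k$ as in Section III. Eq. (7) still holds. So does (8), because $\mathbf g^k+\alpha_k\nabla\mathbf f^k=\omega(\mathbf s^k-\mathbf h^k)$. Apart from Lemma 3, Section III uses the update only through (7) and (8). It therefore suffices to prove the bound of Lemma 3.

With $\tau=(1-\omega)/\omega>\Gamma_M$, we have
$$\mathbf x^{k+1}-\mathbf s^k=-\tau(\mathbf g^k+\alpha_k\nabla\mathbf f^k). \tag{15}$$
The stacked state $\mathbf z^k=(\mathbf x^k,\mathbf y^k)$ satisfies $\mathbf z^{k+1}=M\mathbf z^k+(\mathbf g^k,\mathbf 0)$. Let $\boldsymbol\zeta^k=(I-M^\infty)\mathbf z^k$, whose rows are $\mathbf x_i^k-\overline{\mathbf z}^k$ and $\mathbf y_i^k$. With $E=|\mathbf g|_T$, Young's inequality gives $|\boldsymbol\zeta|_{T+1}\le\Gamma_ME+c$. Together with (15) and $\mathbf x^{k+1}-\mathbf x^k=\mathbf g^k+\epsilon\mathbf y^k-L_A\mathbf x^k$, this gives $|e|_T\le c(E+S_T)$.

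Split $\overline{\mathbf z}^{k+1}-\mathbf x^*=(\overline{\mathbf z}^{k+1}-\mathbf x_i^{k+1})+(\mathbf x_i^{k+1}-\mathbf s_i^k)+(\mathbf s_i^k-\mathbf x^*)$. By (7), (15), and Lemma 2,
$$\begin{aligned}\frac n2\Big(\|\overline{\mathbf z}^{k+1}-\mathbf x^*\|^2-\|\overline{\mathbf z}^k-\mathbf x^*\|^2\Big)&\le\sum_i\langle\mathbf g_i^k,\overline{\mathbf z}^{k+1}-\mathbf x^*\rangle\\&\le\|\mathbf g^k\|\|\boldsymbol\zeta^{k+1}\|-\tau\|\mathbf g^k\|^2+c\,\alpha_ke_k.\end{aligned}$$
Summing over $k\le T$ yields $(\tau-\Gamma_M)E^2\le cS_T(E+S_T)$. Hence $E\le cS_T$ and $|e|_T\le cS_T$. ∎

## VII. Conclusions

The surplus in D-DPS replaces an unbalanced Laplacian by an effective one, $Q$, with zero row and column sums. Private constraints also require the quadratic form of $Q$ to be non-negative, and strict positivity on $\mathbf 1^\perp$ is sufficient for lazy averaging weights. This requirement can put a lower bound on the gain, and on some directed graphs of degree two it excludes every gain. Relaxing the projection removes it.

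Two questions remain open. We have not decided the borderline case $\mu=0$. When the gain passes, the bound $\theta<\mu/\mu_0$ is only sufficient, and we do not know how much laziness a given network needs.
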